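# How Much Does Super-Relaxation Accelerate? A Sharp Law for Mirror Descent in Banach–Bregman Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxation parameters larger than 2 accelerate gradient descent in Hilbert space, and it has been proposed that they also accelerate mirror descent in general Banach–Bregman geometry. We determine for which classes of geometries this holds, and by how much. The deciding quantity is the *defect*: the distance between a relaxation performed in the dual space and the same relaxation performed in the primal space. Suppose that the $p$-th power of the defect is bounded by a multiple of the Jensen gap of the conjugate kernel. Then (i) an explicit schedule minimizes smooth convex functions at the rate $n^{-\gamma(p)}$, up to a logarithm, where
$$\gamma(p)=\frac{2\rho}{2+p(\rho-1)},\qquad \rho=\log_2(1+\sqrt2);$$
(ii) for every $p\in(1,2]$, no deterministic schedule has a better exponent on this class; and (iii) at $p=2$, which covers all strongly convex kernels, even random schedules cannot improve on $1/n$. As applications, relaxation alone accelerates mirror descent polynomially in every $L^p$ space with $1<p<2$, and accelerates the matrix exponentiated gradient method by an unbounded factor.

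## 1 Introduction

Let $\phi$ be a strongly convex kernel on a Banach space, with conjugate $\psi$. Relaxed mirror descent for a smooth convex function $f$ is
$$y_{i+1}=y_i-\lambda_i\nabla f(x_i),\qquad x_i=\nabla\psi(y_i).\tag{1}$$
We normalize the smoothness and convexity constants to one. The choice $\lambda_i=1$ then gives error $O(1/n)$, and values $\lambda_i>2$ are called *super-relaxations*.

Zhang et al. [1] study super-relaxations in Banach–Bregman geometry and attribute an acceleration effect to them. Their improved rates assume a contraction inequality, and their experiments use constant relaxations of at most $1.8$. This leaves open whether super-relaxation improves the worst-case order of convergence.

Their paper distinguishes relaxation in the dual space (Type A, as in (1)) from relaxation in the primal space (Type B). The two coincide for a quadratic kernel. We show that their discrepancy controls the attainable acceleration.

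**Contributions.**

- **Acceleration in general geometry.** One inequality for the kernel, involving no second derivatives, yields an explicit accelerating schedule in any reflexive Banach space (Theorem 3.2).
- **The optimal exponent.** A lower bound matches $\gamma(p)$ for every $p\in(1,2]$ (Theorem 3.3).
- **The exact boundary.** Strong convexity alone permits no acceleration, even with random relaxations. A class defined by a defect modulus can be accelerated if and only if that modulus vanishes at zero (Theorem 3.4 and Corollary 3.5).

Gradients are exact throughout, since persistent noise already prevents the rate $1/n$.

## 2 Related Work

### 2.1 Random super-relaxations

Combettes and Madariaga [2] prove convergence of stochastic half-space iterations in Hilbert space with independent relaxations satisfying $\mathbb E[\lambda_i(2-\lambda_i)]\ge0$. The framework of [1] is modeled on theirs. Our proofs use no results from either paper.

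### 2.2 Long steps in Hilbert space

Altschuler and Parrilo [3] obtain the rate $n^{-\rho}$, $\rho\approx1.2716$, with the silver schedule. Grimmer, Shu and Wang [4] concurrently obtained acceleration by long steps. Concatenation rules appear in [5, 6], blocks of growing length in [7], and the Euclidean proximal extension in [8].

Ma and Chen [9] introduced lower bounds built on selected long steps, and Jung, Cho and Yun [10] realized such bounds with chains of Huber functions. Ye and Liu [11] proved that the exponent $\rho$ is optimal, and Jeong and Hong [12] sharpened this to constant factors. Random schedules can exceed $\rho$ [13].

### 2.3 Acceleration in Bregman geometry

Momentum attains $n^{-2}$ under our assumptions [14]. Under the weaker assumption of relative smoothness, Dragomir et al. [15] show that $1/n$ is optimal for general kernels. Their bound does not apply to the norm-smooth functions considered here.

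### 2.4 Position relative to prior work

Our blocks are a variant of the silver schedule, and we lengthen them over time as in [7]. The new ingredient in the upper bound is a concatenation inequality for nonquadratic kernels, whose error is controlled by the defect.

The lower bounds combine a lemma of [11] with a Huber chain in the style of [10]. The new mechanism is that a dual coordinate can move through a flat region of $\psi$ while its primal coordinate stays fixed.

## 3 Main Results

The standing assumptions are in Appendix A. We write $D(z,y)=\phi(z)+\psi(y)-\langle y,z\rangle$. For a Legendre kernel, this is the Bregman distance $D_\phi(z,\nabla\psi(y))$.

### 3.1 The Defect of a Banach–Bregman Geometry

For $y,y'\in X^*$, put
$$d=\frac{\nabla\psi(y)+\nabla\psi(y')}2-\nabla\psi\Big(\frac{y+y'}2\Big),\qquad J=\frac{\psi(y)+\psi(y')}2-\psi\Big(\frac{y+y'}2\Big).$$
Thus $d$ is the difference between the Type B and Type A relaxations with parameter $1/2$.

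**Definition 3.1 (Defect).** A nondecreasing function $\Omega:[0,\infty)\to[0,\infty)$ is a *defect modulus* of $\phi$ if $\|d\|^2\le J\,\Omega(J)$ for all $y,y'$. The kernel has *defect exponent* $p\in[1,2]$ if one can take $\Omega(t)=Kt^{2/p-1}$ for some $K>0$.

Every 1-strongly convex kernel has exponent 2 (Proposition 5.2).

### 3.2 An Algorithm with Super Relaxations

Let $\sigma=1+\sqrt2$, and define blocks by
$$\Lambda_0=(1),\qquad \Lambda_{k+1}=(\Lambda_k,\ \sigma^{k-1},\ \Lambda_k).$$
The block $\Lambda_k$ has $2^{k+1}-1$ steps. Its *length*, meaning the sum of its entries, is $\sigma^k$.

> **Algorithm 1 (Super-relaxed mirror descent).** Input: $\Omega$, a bound $\bar D>0$, and a horizon $n\ge1$.
> 1. Run (1) with $\Lambda_0$, and set $T=1$.
> 2. Let $k=k(T)\ge0$ be the largest integer such that $\sigma^k\le T$ and $k\sigma^k\,\Omega(40\sigma^k\bar D/T)\le10^{-4}$.
> 3. If $\Lambda_k$ fits within the horizon, run it, add $\sigma^k$ to $T$, and return to step 2. Otherwise finish with unit steps.

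**Theorem 3.2 (Acceleration).** Let $\phi$ have defect modulus $\Omega$, and let $D(x_\star,y_0)\le\bar D$. Algorithm 1 satisfies
$$f(x_n)-f_\star\le\frac{D(x_\star,y_0)}{T_n},\qquad T_n=\sum_{i<n}\lambda_i.$$

(i) If $\Omega(0+)=0$, then $T_n/n\to\infty$.

(ii) If $\Omega(t)=Kt^{2/p-1}$ with $1\le p<2$, then $T_n\ge c\,n^{\gamma(p)}(\log 2n)^{-1/4}$, where $c>0$ depends only on $p,K,\bar D$.

### 3.3 Limits of Deterministic and Random Relaxations

For a kernel $\phi$ and a possibly random schedule $\lambda$, define
$$r_n(\lambda;\phi)=\sup\left\{\frac{\mathbb E f(x_n)-f_\star}{D(x_\star,y_0)}:\ 0<D(x_\star,y_0)\le1\right\}.$$
The supremum is over $f$, its minimizers $x_\star$, and $y_0$.

For $1<p\le2$ and $q=p/(p-1)$, let $\phi_p$ be the kernel on $\ell^2$ with conjugate $\psi(y)=\sum_j\psi_0(y^{(j)})$. Here $\psi_0\in C^1(\mathbb R)$ vanishes on $(-\infty,0]$, and
$$\psi_0''(t)=\min(t,1)^{q-2}\qquad(t>0).$$

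**Theorem 3.3 (The exponent is optimal).** The kernel $\phi_p$ is 1-strongly convex and has defect exponent $p$. For every $\varepsilon>0$ there is $c>0$ such that, for all $n\ge1$ and all deterministic schedules,
$$r_n(\lambda;\phi_p)\ge c\,n^{-\gamma(p)-\varepsilon}.$$

**Theorem 3.4 (No universal acceleration).** There is an absolute constant $c>0$ such that $r_n(\lambda;\phi_2)\ge c/n$ for every $n\ge1$ and every random schedule, with arbitrary joint law.

**Corollary 3.5 (Dichotomy).** Fix $\Omega$. There are schedules with $r_n=o(1/n)$, uniformly over all spaces and kernels with defect modulus $\Omega$, if and only if $\Omega(0+)=0$. This holds whether or not random schedules are allowed.

The lower bounds persist for the supremum over Legendre kernels. Replace $\psi$ by $(1-\varepsilon)\psi+\frac\varepsilon2\|\cdot\|^2$, which preserves the defect inequality, and let $\varepsilon\to0$ in the instances below. Fatou's lemma handles the expectation.

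## 4 Algorithmic Analysis

This section states the intermediate results. All proofs are in Appendix B.

### 4.1 Bregman–Fejér Monotonicity Across a Block

Write $g_i=\nabla f(x_i)$, $\hat f_i=\langle g_i,x_i\rangle-f(x_i)$, and
$$B_y(v)=\psi(y+v)-\psi(y)-\langle v,\nabla\psi(y)\rangle.$$
For a segment $S$ of steps $s\le i<t$ with length $H$, define
$$V(S)=B_{y_t}(Hg_t),\qquad U(S)=B_{y_t}(-Hg_t/\sigma),$$
$$e(S)=\psi(y_s)-\psi(y_t+Hg_t)-\sum_{i\in S}\lambda_i(\hat f_i-\hat f_t),\qquad R(S)=V(S)+e(S).$$
Then $R(S)=\psi(y_s)-\psi(y_t)-\sum_{i\in S}\lambda_i\hat f_i-Hf(x_t)$. Since $\langle g_i,z\rangle-\hat f_i\le f(z)$, every $z\in\operatorname{dom}\phi$ satisfies
$$D(z,y_t)+H\big(f(x_t)-f(z)\big)+R(S)\le D(z,y_s).\tag{2}$$
Our aim is to show that $R\ge0$ for each block.

**Lemma 4.1 (Unit step).** A single step of size 1 has $e\ge0$.

**Lemma 4.2 (Concatenation).** Let $S$ consist of a segment $S_1$ of length $H$, one step of size $H/\sigma$, and a segment $S_2$ of length $H$. Label the endpoints of $S_1$ by $0,1$ and those of $S_2$ by $2,3$. Put
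$$\Psi=B_{y_3},\quad u=Hg_3,\quad v=y_2-y_3,\quad w=Hg_1,$$
$$E(S)=\max\{\Psi(\sigma u),\ \Psi(\sigma v),\ \Psi(v+\sqrt2w)\}.$$
Suppose that $e(S_j)\ge-\theta V(S_j)$ for $j=1,2$, where $0\le\theta\le1/8$, and that $H\,\Omega(E(S))\le\kappa\le10^{-4}$. Then
$$e(S)\ge-(\sigma\theta+800\kappa)V(S),\qquad E(S)\le30\max\{V(S),R(S)\}.$$

**Lemma 4.3 (Long step).** Let $S$ have length $H$ and end at $t$. If $e(S)\ge-V(S)/8$ and $H\,\Omega(\max\{U(S),V(S)\})\le10^{-4}$, then
$$U(S)\le R(S)+H(f(x_t)-f_\star).$$

**Proposition 4.4 (Block inequality).** Run $\Lambda_k$ from a point with $f(x_0)-f_\star\le\delta$, where $\delta>0$. If $k\sigma^k\Omega(40\sigma^k\delta)\le10^{-4}$, then $R(\Lambda_k)\ge0$.

### 4.2 Hard Instances

A *checkpoint set* selects $k\ge0$ steps, with sizes $b_1,\dots,b_k$ in chronological order. The other steps form $k+1$ possibly empty gaps, with lengths $s_0,\dots,s_k$. In this subsection the kernel is $\phi_p$, the schedule is deterministic, and $\chi=\psi_0'$.

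**Lemma 4.5 (Truncated length).** Let $\rho'>\rho$. If $r_n\le1$, then for all $\tau\ge4$,
$$\sum_{i<n}\min(\lambda_i,\tau)\le C_{\rho'}\big(n\tau^{1-1/\rho'}+\tau\log 2n\big).$$

**Lemma 4.6 (Delay chain).** For $0\le j\le k$, let $\hat s_j\ge0$ and $\beta_j,\mu_j,Y_j>0$ satisfy $Y_0=1/2$ and
$$\chi(Y_j)\ge\mu_jY_j,\qquad16\beta_j^2(\hat s_j+1/\mu_j)\le\mu_jY_j^2.\tag{3}$$
These numbers determine an instance with $f_\star=0$ and $0<D(x_\star,y_0)\le1/2$. On this instance, $f(x_n)\ge2\beta_k^2$ for every schedule having a checkpoint set with
$$s_j\le\hat s_j\quad(j\le k),\qquad(s_j+b_{j+1}-\hat s_j)\beta_j\ge2Y_{j+1}\quad(j<k).\tag{4}$$

**Proposition 4.7 (Very long steps do not help).** There are constants $C_p\ge4$ and $c_p>0$ with the following property. If $T\ge1$ and $\sum_{i<n}\min(\lambda_i,C_pT^{1-p/2})\le T/2$, then $r_n\ge c_p/T$.

## 5 Applications

### 5.1 Mirror Descent in $L^p$

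**Corollary 5.1 (Power kernels).** Let $1<p<2$, $q=p/(p-1)$ and $a=q3^q$. On any $L^p$ space, take $\phi=\frac ap\|\cdot\|_p^p$ and $y_0=0$. Let $f$ be convex and 1-smooth in the $L^p$ norm, with a minimizer of norm at most 1. Algorithm 1, with $\Omega$ and $\bar D$ depending only on $p$, gives
$$f(x_n)-f_\star\le C_p'(\log2n)^{1/4}n^{-\gamma(p)}.$$

For example, $\gamma(3/2)\approx1.056$.

### 5.2 Natural-Gradient Geometries

The operator $\nabla^2\psi$ is the natural-gradient preconditioner. Uniform continuity of this operator in the primal variable suffices for acceleration.

**Proposition 5.2 (Continuity criterion).** Every 1-strongly convex kernel satisfies $\|d\|^2\le2J$. Suppose also that $\psi\in C^2$ and, for a nondecreasing function $\omega$,
$$\big|(\nabla^2\psi(y)-\nabla^2\psi(y'))[w,w]\big|\le\omega\big(\|\nabla\psi(y)-\nabla\psi(y')\|\big)\|w\|^2$$
for all $y,y',w$. Then $\Omega(t)=2\omega(2\sqrt t)$ is a defect modulus.

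### 5.3 Entropies

**Corollary 5.3 (Classical and matrix entropy).** Negative entropy on the simplex, with the $\ell^1$ norm, has defect exponent 1. Negative von Neumann entropy on density matrices, with the trace norm, has a defect modulus that is $O(1/\log(1/t))$ as $t\to0$. In the matrix case, Algorithm 1 has error $O(n^{-1}(\log n)^{-1/5})$, with a constant depending only on $\bar D$.

## 6 Conclusion and Outlook

- **Super-relaxation accelerates** whenever the dual and primal relaxations agree to order $o(\sqrt J)$.
- **The optimal deterministic exponent** for the class with defect exponent $p\in(1,2]$ is $\gamma(p)$.
- **Strong convexity alone is insufficient**, even for random schedules.

**Outlook.** Our optimality statements concern classes of kernels, so a particular kernel, such as the two-sided $L^p$ kernel, may allow a better exponent. We have also not determined the best exponent for random schedules when $p<2$, or for adaptive relaxations.

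## Appendix A: Notation and Preliminaries

### A.1 Standing Assumptions

- **(SA1)** $X$ is a real reflexive Banach space, and $\phi$ is proper, lower semicontinuous and 1-strongly convex. Thus $\psi=\phi^*$ has a 1-Lipschitz gradient, with values in $\operatorname{dom}\phi$.
- **(SA2)** $f:X\to\mathbb R$ is convex with 1-Lipschitz gradient. It attains its minimum $f_\star$ over $\operatorname{dom}\phi$ at $x_\star$.
- **(SA3)** Schedules are nonnegative. A schedule, or its law, is fixed without observing $f$ or the iterates.

We write $\|\cdot\|$ for both the norm and the dual norm.

### A.2 Preliminary Results

The standard cocoercivity inequality reads
$$Q_{ij}:=f(x_i)-f(x_j)-\langle g_j,x_i-x_j\rangle=\hat f_j-\hat f_i-\langle g_j-g_i,x_i\rangle\ge\tfrac12\|g_i-g_j\|^2.\tag{5}$$

**Lemma A.1 (Approximate affinity).** Let $\Psi=B_y$, $E\ge0$ and $\epsilon=\sqrt{E\,\Omega(E)}$. If $\Psi(\xi),\Psi(\xi')\le E$, then
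$$h(t)=\nabla\Psi((1-t)\xi+t\xi')-(1-t)\nabla\Psi(\xi)-t\nabla\Psi(\xi')$$
satisfies $\|h(1/2)\|\le\epsilon$ and $\|h(t)\|\le2\epsilon$ on $[0,1]$.

*Proof.* We have $0\le\Psi\le E$ on the segment, so every pair of its points has $J\le E$ and $\|d\|\le\epsilon$. Let $\|h\|$ be maximal at $t_0$. By symmetry, assume $t_0\le1/2$. Since $h(0)=0$,
$$\|h(t_0)\|\le\tfrac12\|h(2t_0)\|+\epsilon\le\tfrac12\|h(t_0)\|+\epsilon.\qquad\square$$

**Lemma A.2 (Scalar powers).** Let $q>2$, $p=q/(q-1)$ and $\ell\in\{1,\infty\}$. Let $\psi_0$ vanish on $(-\infty,0]$ and have second derivative $m(t)=\min(t_+,\ell)^{q-2}$. Its defect satisfies $|d|\le C_qJ^{1/p}$.

*Proof.* Take the points $y\pm v$, with $v>0$. We may assume $z=y+v>0$. Then
$$J=\tfrac12\int(v-|t|)_+\,m(y+t)\,dt,\qquad d=\tfrac12\int(v-|t|)_+\,m'(y+t)\,dt\ge0.$$
If $z\ge4v$, the bound $m'(t)\le(q-2)m(t)/t$ gives $d\le2(q-2)J/z$. If $z<4v$, then $d\le\psi_0'(z)\le zm(z)$, while
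$$J\ge\tfrac12\int_{3z/4}^z(z-t)m(t)\,dt\ge\tfrac1{64}(3/4)^{q-2}z^2m(z).$$
In both cases $d\le C_qJ/z$. Finally, $J\le\psi_0(z)\le z^q$. $\square$

**Lemma A.3 (Ye and Liu [11, Lemma 2.4]).** For every $c>1$ there is $a\ge2$ with the following property. Take any nonnegative schedule and any checkpoint set with all $b_j>2$. For Euclidean gradient descent, the supremum of $(f(x_n)-f_\star)/(\frac12\|x_0-x_\star\|^2)$ over finite-dimensional 1-smooth convex instances is at least
$$\frac1{4(1+s_k)}\prod_{j=1}^k\left(\frac{b_j-2}{c(a+s_{j-1})}\right)^2.$$

## Appendix B: Proofs

### B.1 Proofs of Section 4 (Algorithmic Analysis)

#### Proof of Lemma 4.1 (Unit step)

We have $y_1+g_1=y_0+g_1-g_0$. By (5),
$$e=Q_{01}-B_{y_0}(g_1-g_0)\ge Q_{01}-\tfrac12\|g_1-g_0\|^2\ge0.\qquad\square$$

#### Proof of Lemma 4.2 (Concatenation)

Write $e,V,E$ for the quantities attached to $S$, and $e_j,V_j$ for those attached to $S_j$. The length of $S$ is $\sigma H$, so $V=\Psi(\sigma u)$ and $V_2=\Psi(u)$. Put
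$$\xi=y_1-y_3=v+w/\sigma,\qquad\zeta=\xi+w=v+\sqrt2w,\qquad m=\frac{\sigma v+\zeta}2=\frac\sigma{\sqrt2}\xi.$$
Also put
$$P=\sum_{i\in S_2}\lambda_iQ_{3i},\qquad P'=\sum_{i\in S_2}\lambda_iQ_{1i},\qquad N=HQ_{31},\qquad Z=P+P'+N.$$

**Exact identities.** We have $\nabla\Psi(\xi)=x_1-x_3$. Substituting the identity in (5) into the definitions gives
$$e-e_1=\Psi(\zeta)-\Psi(\sigma u)-\sqrt2N-P,\tag{6}$$
$$e_2=\Psi(v)-\Psi(u)-P,\tag{7}$$
$$W:=\langle w-v,\nabla\Psi(\xi)\rangle=P'-P+N\ge-P.\tag{8}$$

**The cost of nonlinearity.** By (5) and Cauchy–Schwarz, $\|v-u\|^2\le2HP$ and $\|w-v\|^2\le2HP'$. With $\epsilon=\sqrt{E\,\Omega(E)}$, Young's inequality gives
$$\Delta:=\epsilon\big(12\|v-u\|+7\|w-v\|\big)\le P+P'+100\kappa E.\tag{9}$$

Lemma A.1 applies on the convex hull of $0,\sigma u,\sigma v,\zeta$, and $\nabla\Psi(0)=0$. On this set, $F(\eta)=\Psi(\eta)-\sigma^2\Psi(\eta/\sigma)$ therefore has $\|\nabla F\|\le2\sigma\epsilon$. Since $\zeta-\sigma v=\sqrt2(w-v)$,
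$$|F(\sigma v)-F(\sigma u)|\le12\epsilon\|v-u\|,\qquad|F(m)-F(\sigma u)|\le\Delta.\tag{10}$$

Pairing points symmetric about $m$ shows that the average of $\nabla\Psi$ on $[\sigma v,\zeta]$ is within $\epsilon$ of $\nabla\Psi(m)$. Moreover, $\|\sqrt2\nabla\Psi(m)-\sigma\nabla\Psi(\xi)\|\le2\sigma\epsilon$. Hence
$$|\Psi(\zeta)-\Psi(\sigma v)-\sigma W|\le7\epsilon\|w-v\|.\tag{11}$$
Combining (6)–(11) and using $\sigma^2=2\sigma+1$, we obtain
$$e\ge e_1+\sigma^2e_2+\sigma P+\sigma P'+N-\Delta\ge-\theta(V_1+\sigma^2V_2)+Z-100\kappa E.\tag{12}$$

**Propagation of earlier errors.** By definition, $V_1=\Psi(\zeta)-\Psi(\xi)-\langle w,\nabla\Psi(\xi)\rangle$. We have $\sqrt2w=\xi+(w-v)$ and $\langle\xi,\nabla\Psi(\xi)\rangle\ge\Psi(\xi)$. Thus (8) gives
$$\sqrt2V_1\le\sqrt2\Psi(\zeta)-\sigma\Psi(\xi)+P.\tag{13}$$
By (10), convexity, and $\Psi(0)=0$,
$$\sigma^2V_2-V\le\sigma^2\Psi(\xi/\sqrt2)-\Psi(\sigma\xi/\sqrt2)+\Delta\le\sigma\Psi(\xi)+\Delta.\tag{14}$$
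By (6),
$$\Psi(\zeta)\le V+e+\theta V_1+\sqrt2N+P.\tag{15}$$
Add (13) and (14), and insert (9) and (15). Since $\sqrt2(1-\theta)\ge1$,
$$V_1+\sigma^2V_2\le\sigma V+\sqrt2e+4Z+100\kappa E.$$
Inequality (12) now yields
$$(1+\sqrt2\theta)e+\sigma\theta V\ge Z/2-113\kappa E.\tag{16}$$

**Absorbing $E$.** Let $M=V+e_+=\max\{V,R\}$. By (13), $V_1\le\Psi(\zeta)+P$, so (15) gives $\Psi(\zeta)\le2(M+Z)$. Then (8), (9) and (11) give $\Psi(\sigma v)\le6(M+Z)+100\kappa E$. Consequently $E\le7(M+Z)$, and (16) implies
$$(1+\sqrt2\theta)e+\sigma\theta V+800\kappa M\ge0.4Z.$$

If $e\le0$, then $M=V$ and the first assertion follows. If $e>0$, it is trivial. In both cases the left side is at most $1.26M$. Thus $Z\le3.2M$ and $E\le30M$. $\square$

#### Proof of Lemma 4.3 (Long step)

Let $\Psi=B_{y_t}$, $w=Hg_t$, $E=\max\{U,V\}$ and $\epsilon^2=E\,\Omega(E)$. For $r\in[0,1]$, set
$$h_r=\frac{\nabla\Psi(rw)+\sigma\nabla\Psi(-rw/\sigma)}{1+\sigma}.$$
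Lemma A.1 gives $\|h_r\|\le2\epsilon$. The point $x_t+h_r$ is a convex combination of two values of $\nabla\psi$, so it lies in $\operatorname{dom}\phi$. By smoothness,
$$f_\star\le f(x_t)+\langle g_t,h_r\rangle+2\epsilon^2.$$
Since $\int_0^1\langle w,h_r\rangle\,dr=(V-\sigma^2U)/(1+\sigma)$, integration gives
$$\sigma^2U\le V+(1+\sigma)\big(H(f(x_t)-f_\star)+2\cdot10^{-4}(U+V)\big).$$
The claim follows from $V\le\frac87R$. $\square$

#### Proof of Proposition 4.4 (Block inequality)

The case $k=0$ is Lemma 4.1, so let $k\ge1$. Put $E_0=\sigma^k\delta$ and $\Omega_0=\Omega(40E_0)$. A *sub-block* is a copy of $\Lambda_j$, $j\le k$, in the recursive decomposition of $\Lambda_k$. Let $\Gamma$ be the largest of the numbers $U(S)$, $V(S)$ and, for $j\ge1$, $E(S)$, over all sub-blocks $S$.

**A self-improving bound.** Suppose that $\Gamma\le40E_0$. By Lemmas 4.1 and 4.2 and induction, every sub-block of level $j$ satisfies
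$$e\ge-\theta_jV,\qquad\theta_j=800j\sigma^{j-1}\Omega_0\le1/8.$$
In particular, $R\ge\frac78V\ge0$.

Consider a sub-block $S$ from $s$ to $t$, of length $H$, followed by a step of size $H/\sigma$. Convexity of $f$ gives
$$D(z,y_{t+1})\le D(z,y_t)+U(S)+\tfrac H\sigma(f(z)-f(x_t)).$$
Together with (2) and Lemma 4.3, this yields
$$D(z,y_{t+1})\le D(z,y_s)+(H+H/\sigma)(f(z)-f_\star).$$
The steps preceding any sub-block form a concatenation of such pairs. Hence, at the start $s$ of any sub-block,
$$D(z,y_s)\le D(z,y_0)+\Big(\sum_{i<s}\lambda_i\Big)(f(z)-f_\star).\tag{17}$$

Take $z=x_0$, for which $D(z,y_0)=0$, and apply (2). Every sub-block then satisfies
$$R(S)+H(f(x_t)-f_\star)\le E_0.$$
Thus $U\le E_0$, $V\le\frac87E_0$ and $E\le30\cdot\frac87E_0$. We have shown that $\Gamma\le40E_0$ implies $\Gamma\le35E_0$.

**Continuity.** Run the block from the same $y_0$ on the objective $\tau f$, for $0\le\tau\le1$. The hypotheses hold for every $\tau$. The function $\Gamma(\tau)$ is continuous, vanishes at $0$, and avoids $(35E_0,40E_0]$. Therefore $\Gamma(1)\le35E_0$, and the first part gives $R(\Lambda_k)\ge0$. $\square$

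#### Proof of Lemma 4.5 (Truncated length)

**Reduction to a cost.** On $(1,\infty)$, the function $\chi$ has slope 1. Any finite Euclidean trajectory, with its minimizer, can be scaled down and translated into this region. This preserves smoothness and the error ratio, and makes $D\le1$. Lemma A.3 with $c=4^{\rho'-\rho}$ therefore gives
$$r_n\ge\tfrac14\operatorname{cost}(A)^{-2},\qquad\operatorname{cost}(A)=(a+s_k)\prod_{j=1}^k\frac{c(a+s_{j-1})}{b_j-2},\tag{18}$$
for every checkpoint set $A$ with sizes above 2.

**The minimal cost.** We claim that every sequence of $m$ steps has a checkpoint set of cost at most $a(m+1)^{\rho'}$. We use the extremal-schedule method of [10, 11] and induct on $m$. The case $m=0$ is clear.

Raising entries below 2 to 2 increases all costs, so write the entries as $h_i+2$ with $h_i\ge0$. If $i\in A$, the cost is $c/h_i$ times the product of the costs on the two sides of $i$. By induction, the minimal cost tends to zero as $\max_i h_i\to\infty$. It is continuous and positive, so it attains a maximum $W$. Fix a maximizing sequence.

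Adding $i$ to a checkpoint set multiplies its cost by
$$\frac{c(a+l)(a+r)}{h_i(a+l+r+h_i+2)},$$
where $l,r$ are the lengths of the two new gaps. This factor is strictly increasing in $l$ and $r$. Thus $\log\operatorname{cost}$ is submodular, with strict inequality for disjoint nonempty sets. It follows that the minimizing sets are closed under intersection, and that any two nonempty ones intersect.

We now use maximality of $W$ three times.

- The empty set is minimizing. Otherwise some $i$ lies in every minimizer, and slightly decreasing $h_i$ raises the minimum.
- Some nonempty set is minimizing. Otherwise slightly increasing $h_1$ raises the minimum.
- The smallest nonempty minimizer is a singleton. If it contained distinct $i,j$, we could perturb $h_i,h_j$ to increase their sum and decrease their product. This would raise the cost of every minimizer.

Let this singleton be $\{i\}$, with gaps $l,r$. Then $W_1=a+l$ and $W_2=a+r$ are the minimal costs of the two sides. Moreover, $W=cW_1W_2/h_i$, and $W\le W_1+W_2+h_i$ because $a\ge2$.

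If $W>a(m+1)^{\rho'}$, induction gives, for $t=i/(m+1)$ with steps numbered from 1,
$$1<t^{\rho'}+(1-t)^{\rho'}+c\,(t(1-t))^{\rho'}\le(1+t^\rho)(1+(1-t)^\rho)-1.$$
The last product equals 2 at $t=0$ and at $t=1/2$. On $(0,1/2]$, its derivative has the opposite sign to
$$2t-1+t^{1-\rho}-(1-t)^{1-\rho},$$
which is convex and vanishes at $1/2$. The product therefore first decreases and then increases. By symmetry it is at most 2 on $[0,1]$, a contradiction. This proves the claim.

**Counting steps.** For $b\ge4$, let $N=N(b)$ be the number of steps of size at least $b$. Select all of them, and apply the claim in each gap. Put $u=a((n+1)/(N+1))^{\rho'}$. By (18) and the arithmetic–geometric mean inequality,
$$\tfrac12\le u\,(2cu/b)^N.$$
If $2cu/b\le1/2$, then $N\le C\log2n$. Otherwise $N\le Cnb^{-1/\rho'}$. Now use $\sum_i\min(\lambda_i,\tau)\le4n+\int_4^\tau N(b)\,db$. $\square$

#### Proof of Lemma 4.6 (Delay chain)

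Put $\alpha_j=4\beta_j/(\mu_jY_j)$. By (3), $\alpha_j\le1$ and $\hat s_j\alpha_j\beta_j\le Y_j$. Define
$$f(x)=\sum_{j=0}^kF_j\big(\alpha_jx^{(j)}-x^{(j+1)}\big),\qquad F_j(t)=\int_0^t\min(r_+/4,\beta_j)\,dr,$$
$$y_0=(1,-\hat s_0\beta_0,\dots,-\hat s_k\beta_k,0,\dots).$$
The function $f$ is convex and nonnegative. It is 1-smooth because $\frac14\sum_j(\alpha_jh^{(j)}-h^{(j+1)})^2\le\|h\|^2$. With $x_\star=0$, we have $D(x_\star,y_0)=\psi_0(1)\in(0,1/2]$.

We show that, at the start of gap $j$, we have $y^{(j)}\ge2Y_j$ and all later coordinates have their initial values. This holds for $j=0$.

Only $F_j$ can lower $y^{(j)}$, at a rate of at most $\alpha_j\beta_j$ per unit length. Only $F_j$ can raise $y^{(j+1)}$, at a rate of at most $\beta_j$. Thus $y^{(j)}\ge Y_j$ and $y^{(j+1)}\le0$ throughout the gap, including at its endpoint.

Consequently all primal coordinates after $j$ remain zero, all later terms have zero derivative, and the argument of $F_j$ is at least $4\beta_j$. Hence $F_j'=\beta_j$ during the gap and in the next checkpoint step. After that step,
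$$y^{(j+1)}=(s_j+b_{j+1}-\hat s_j)\beta_j\ge2Y_{j+1},$$
which completes the induction. At the end of the last gap, $f(x_n)\ge F_k(4\beta_k)=2\beta_k^2$. $\square$

#### Proof of Proposition 4.7 (Very long steps do not help)

Set
$$\mu_0=2\chi(1/2)\le1,\qquad A=\max\{256,24/\mu_0\},\qquad\mu^{-1}=(q-1)T^{1-p/2},\qquad\tau=A/\mu.$$
We take $C_p=A(q-1)$, so the hypothesis reads $\sum_i\min(\lambda_i,\tau)\le T/2$.

Call $t\le n$ *reachable* if $(\lambda_0,\dots,\lambda_{t-1})$ has a checkpoint set with all $b_j\ge\tau$, with $s_0\le T$, and with
$$\prod_{j=1}^l\frac{\mu b_j^2}{64(s_j+1/\mu)}\ge1\qquad\text{for every }l\le k.$$

**Every index is reachable.** Otherwise, let $t$ be the first unreachable index. The empty checkpoint set shows that $L=\sum_{i<t}\lambda_i>T$.

Fix $b\ge\tau$. Let $i_1<\dots<i_N<t$ index the steps of size at least $b$, and suppose $N\ge1$. Let $s_1,\dots,s_N$ be the lengths of the gaps following them, up to $t$. Put
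$$\Pi_l=\prod_{j=1}^l\frac{\mu b^2}{64(s_j+1/\mu)},\qquad\Pi_0=1.$$
If $\Pi_N\ge1$, some $l<N$ minimizes $\Pi_l$ over $0\le l\le N$. The index $i_{l+1}$ is reachable, and appending the checkpoints $i_{l+1},\dots,i_N$ makes $t$ reachable. Hence $\Pi_N<1$.

The arithmetic–geometric mean inequality now gives $\mu b^2<64(L/N+1/\mu)$. Since $\mu b\ge256$, we get $N\le128L/(\mu b^2)$. Therefore
$$L\le\frac T2+\int_\tau^\infty\frac{128L}{\mu b^2}\,db\le\frac T2+\frac L2,$$
contradicting $L>T$.

**The instance.** Take checkpoints witnessing that $n$ is reachable. Put $\hat s_j=s_j$ and $\beta_0=\mu_0/(12\sqrt T)$. For $j\ge1$, put
$$\mu_j=\mu,\qquad Y_j=\frac{b_j\beta_{j-1}}2,\qquad\beta_j^2=\beta_{j-1}^2\frac{\mu b_j^2}{64(s_j+1/\mu)}.$$
Then $\beta_j\ge\beta_0$, so $Y_j\ge\tau\beta_0/2\ge T^{(1-p)/2}$ for $j\ge1$. The ratio $\chi(y)/y$ is nondecreasing and equals $\mu$ at $y=T^{(1-p)/2}$. Thus (3) holds for $j\ge1$. It holds for $j=0$ because $s_0+1/\mu_0\le2T/\mu_0$.

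Condition (4) holds with equality. Lemma 4.6 gives $r_n\ge4\beta_0^2=\mu_0^2/(36T)$. $\square$

### B.2 Proofs of Section 3 (Main Results)

#### Proof of Theorem 3.2 (Acceleration)

**The error bound.** Suppose the blocks run so far have $R\ge0$ and total length $T$. Taking $z$ in (2) to be the starting point of a block shows that $f$ is nonincreasing at block endpoints. Summing (2) with $z=x_\star$ then bounds the current error by $D(x_\star,y_0)/T$.

Proposition 4.4, with $\delta=\bar D/T$, gives $R\ge0$ for the next block. The first step and the final unit steps are covered by Lemma 4.1. This proves the error bound.

**The total length.** A block of level $k$ uses at most $2\sigma^{-(1-1/\rho)k}$ steps per unit length. The blocks selected while the accumulated length lies in $[T,2T)$ have total length at most $3T$. Since $k(T)$ is nondecreasing, counting also the block that does not fit gives
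$$n\le1+6\sum_{j\ge0:\ 2^j\le T_n}2^j\sigma^{-(1-1/\rho)k(2^j)}.\tag{19}$$
If $\Omega(0+)=0$, then $k(T)\to\infty$, which proves (i).

In case (ii), the definition of $k(T)$ gives $\sigma^{k(T)}\ge cT^{1-p/2}(\log2T)^{-p/2}$. Since $1/\gamma(p)=1-(1-p/2)(1-1/\rho)$, inequality (19) yields
$$n\le C\,T_n^{1/\gamma(p)}(\log2T_n)^{(1-1/\rho)p/2}.$$
Finally, $p\gamma(p)/2\le1$ and $1-1/\rho<1/4$. $\square$

#### Proof of Theorem 3.3 (The exponent is optimal)

The function $\chi$ is nondecreasing and 1-Lipschitz, so $\phi_p$ is 1-strongly convex. For $p<2$, Lemma A.2 gives $\|d\|_2^p\le\sum_j|d^{(j)}|^p\le C_q^pJ$. For $p=2$, use Proposition 5.2.

Fix $\rho'>\rho$, and define $1/\gamma'=1-(1-p/2)(1-1/\rho')$. We may assume $r_n\le1$. Put $T=Cn^{\gamma'}$ and $\tau=C_pT^{1-p/2}$. For sufficiently large $C=C(p,\rho')$, Lemma 4.5 gives $\sum_i\min(\lambda_i,\tau)\le T/2$. Proposition 4.7 then gives $r_n\ge c_p/T$. As $\rho'\downarrow\rho$, we have $\gamma'\to\gamma(p)$. $\square$

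#### Proof of Theorem 3.4 (No universal acceleration)

We use Yao's averaging principle. Here $\chi(y)=y_+$. Let $A$ be a large absolute constant.

**A weighted family of instances.** A *plan* consists of an integer $k\ge0$ and, when $k\ge1$, positive integers $l,m_0,\dots,m_{k-1}$. With $b=2^l$, it determines the instance of Lemma 4.6 given by
$$\hat s_j=\frac{m_jb}2\ \ (j<k),\quad\hat s_k=An,\quad\mu_j=1,\quad\beta_j=\frac{Y_j}{4\sqrt{\hat s_j+1}},\quad Y_{j+1}=\frac{b\beta_j}4.$$
Give the plan the weight $\pi=\frac12\prod_{j<k}(8l^2m_j^2)^{-1}$. Since $\sum m^{-2}<2$, the weights sum to at most 1. Whenever a schedule satisfies (4), the bound $\hat s_j+1\le m_jb$ gives
$$\pi f(x_n)\ge\frac1{64(An+1)}\prod_{j<k}\frac b{2048\,l^2m_j^3}.\tag{20}$$

**Every deterministic schedule has a good plan.** If $\sum_i\lambda_i\le An$, take $k=0$. Otherwise, order the steps as $\lambda_{(1)}\ge\dots\ge\lambda_{(n)}$. Let $k_0\ge1$ be least such that $\sum_{k>k_0}\lambda_{(k)}\le An$.

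Put $C_1=10^{12}$. Some $k\ge k_0$ satisfies
$$\lambda_{(k)}\ge2C_1\big(1+(An/k)^{6/7}\big).$$
Indeed, otherwise $An<\sum_{k\ge k_0}\lambda_{(k)}\le2C_1(1+7A^{6/7})n$, which fails for large $A$.

Select the $k$ largest steps as checkpoints. Their gaps have total length at most $An$. Let $b$ be the largest power of 2 not exceeding $\lambda_{(k)}$, and put $m_j=\lfloor2s_j/b\rfloor+1$. Then $s_j\le\hat s_j\le s_j+b/2$ for $j<k$, so (4) holds. Also,
$$\frac1k\sum_{j<k}m_j\le1+\frac{2An}{kb}\le3(b/C_1)^{1/6},\qquad l^2\le5\sqrt b.$$
By the arithmetic–geometric mean inequality, the product in (20) is at least 1.

**Averaging.** All errors are nonnegative. For every realization of the schedule, their weighted sum is therefore at least $1/(64(An+1))$. Taking expectations shows that the supremum of the expected errors is at least this number. Each instance has $D\le1/2$, which proves the theorem. $\square$

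#### Proof of Corollary 3.5 (Dichotomy)

Sufficiency is Theorem 3.2(i). If $\Omega(0+)>0$, choose $0<\varepsilon\le\min\{1,\Omega(0+)/2\}$. The conjugate kernel $\frac\varepsilon2\|y_+\|^2$ satisfies $\|d\|^2\le2\varepsilon J$, so it belongs to the class.

The substitution $y'=\varepsilon y$ turns its iteration into that of $\phi_2$ with schedule $\varepsilon\lambda$, and multiplies $D$ by $\varepsilon$. Rescaling $(f,y_0)$ to $(t^2f(\cdot/t),ty_0)$ preserves the error ratio and allows $D\le1$. Theorem 3.4 gives $r_n\ge c\varepsilon/n$. $\square$

### B.3 Proofs of Section 5 (Applications)

#### Proof of Corollary 5.1 (Power kernels)

Here $\psi(y)=\frac aq\|y/a\|_q^q$. Apply Lemma A.2 pointwise to both terms of $|t|^q=t_+^q+(-t)_+^q$, and integrate. This gives defect exponent $p$. Take $\bar D=a/p$.

This kernel is strongly convex only on bounded sets. In the proof of Theorem 3.2, the Lipschitz bound on $\nabla\psi$ is used only in Lemma 4.1, on the segment from $y_i$ to $y_i+g_{i+1}-g_i$. We verify it there.

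Treat the sub-blocks in order of their endpoints. Inequality (17) at time $i$ uses only earlier sub-blocks. Thus $D(x_\star,y_i)\le D(x_\star,0)$ is known before Lemma 4.1 is needed at that time, also for the objectives $\tau f$.

This inequality says $\psi(y_i)\le\langle y_i,x_\star\rangle$. It implies
$$\|x_i\|\le q,\qquad\|y_i\|\le2a,\qquad\|g_i\|\le q+1\le a.$$
Hence $\|y_{i+1}\|\le3a$ and $\|g_{i+1}-g_i\|\le3^{q-1}+q\le a$. The required segment lies in the ball of radius $3a$, where $\|\nabla^2\psi\|\le(q-1)3^{q-2}/a\le1$. $\square$

#### Proof of Proposition 5.2 (Continuity criterion)

Let $\mathcal J(w)\ge0$ be the Jensen gap of the pair $y+w,y'+w$. Then $\nabla\mathcal J(0)=d$. Smoothness and convexity of $\psi$ give
$$0\le\mathcal J(w)\le J+\langle w,d\rangle+\tfrac12\|w\|^2.$$
Minimizing over $w$ proves $\|d\|^2\le2J$.

By cocoercivity of $\nabla\psi$, the images of both endpoints lie within $2\sqrt{\mathcal J(w)}$ of the image of the midpoint. Thus the second derivative of $\mathcal J$ in any unit direction is at most $\omega(2\sqrt{\mathcal J(w)})$.

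Fix $\bar\omega>\omega(2\sqrt J)$, and move from 0 in a unit direction with initial derivative $-\|d\|$. While $\mathcal J$ decreases, its second derivative is at most $\bar\omega$. It therefore decreases for time at least $\|d\|/\bar\omega$, by at least $\|d\|^2/(2\bar\omega)$. Nonnegativity gives $\|d\|^2\le2\bar\omega J$. Let $\bar\omega\downarrow\omega(2\sqrt J)$. $\square$

#### Proof of Corollary 5.3 (Classical and matrix entropy)

Both kernels are 1-strongly convex by Pinsker's inequality.

On the simplex, the dual midpoint of $x,x'$ has image $e^J\sqrt{xx'}$. Since $\sqrt{xx'}\le(x+x')/2$ coordinatewise, $\|d\|_1\le2(1-e^{-J})\le2J$.

For $\psi(Y)=\log\operatorname{tr}e^Y$ and $X=\nabla\psi(Y)$,
$$\nabla^2\psi(Y)[W,W]=\int_0^1\operatorname{tr}(X^sWX^{1-s}W)\,ds-(\operatorname{tr}XW)^2.$$
Positive matrices satisfy the Schatten-norm inequality $\|X^s-X'^s\|_{1/s}\le\|X-X'\|_1^s$ for $0<s<1$ [16]. By Hölder's inequality, Proposition 5.2 applies with
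$$\omega(t)=2\int_0^1t^s\,ds+2t=O(1/\log(1/t)).$$
Thus $\sigma^{k(T)}\ge c\log T/\log\log T$ for large $T$. The stated rate follows from (19), since $1-1/\rho>1/5$. $\square$
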